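\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rx}{\R^{n_\mathrm{x}}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Vi}{\mathcal{V}_\mathrm{i}}
\newcommand{\Vd}{\mathcal{V}_\delta}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Geodesic-Free Incremental Dissipativity Analysis\\
of Discrete-Time Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koelewijn, Weiland and T\'oth proved that differential $(Q,S,R)$-dissipativity of
a continuously differentiable discrete-time system implies incremental
$(Q,S,R)$-dissipativity, when $R\preceq0$ and the differential storage is
quadratic with a state-dependent matrix. Their proof rests on Riemannian
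geodesics and the Hopf--Rinow theorem. This paper gives a short proof that uses
no Riemannian geometry. The incremental storage is an available storage with a
terminal term, and a single convexity inequality shows that it is both finite and
continuous. The argument applies to any differential storage, continuous or not,
that lies between two positive multiples of the squared Euclidean norm. A small
variation covers every continuous, positive definite storage matrix, without
uniform bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dissipativity \cite{Willems} certifies stability and performance of a nonlinear
system by means of an energy balance. For tracking and disturbance rejection, the
relevant balance is the incremental one, which compares two arbitrary
trajectories. It is hard to test directly. Its differential counterpart
\cite{FS13} involves only the linearized dynamics, and can be tested by matrix
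inequalities. The passage from the differential to the incremental property is
therefore the step that gives such tests their meaning; see \cite{SCF} for an
overview.

When the differential storage has a constant matrix, this passage is made by
integrating along a straight line. This is done in \cite{KKS} for passivity of
\emph{Continuous-Time} (CT) systems, and in \cite{KT} for $(Q,S,R)$ supply
functions and \emph{Discrete-Time} (DT) systems. State-dependent matrices are less
conservative. They are treated in \cite{Verhoek} for CT systems, and by Koelewijn,
Weiland and T\'oth for DT systems. The latter result, \cite[Theorem~13]{KWT}, is
the main theorem on incremental analysis in that work and is the subject of this
paper. Its proof regards the matrix as a Riemannian metric, obtains a minimizing
geodesic from the Hopf--Rinow theorem, and uses the energy of that geodesic as the
incremental storage.

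We show that straight lines suffice for state-dependent matrices too. The idea is
not to build the incremental storage from the differential one. A straight line
gives a crude estimate, with different constants at the initial and the final
time. This estimate is not a dissipation inequality, but it does not deteriorate
with the horizon. Taking a supremum over all futures then turns it into an exact
dissipation inequality.

The ingredients have a long history. The supremum and its dissipation inequality
are Willems' available storage construction \cite{Willems}. Dissipativity of two
copies of a system characterizes the incremental gain \cite{RJ,Waitman}, and
suprema over pairs of trajectories occur in converse Lyapunov theory
\cite{Angeli}. Interpolating initial states and inputs linearly, followed by
Jensen's inequality, is the device of \cite{KT}. It is a form of the mean value
argument of input--output theory \cite{MVT}. What we add is their combination for
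state-dependent storage, together with a triangle inequality that gives continuity
of the available storage. We are not aware of an earlier use of either.

For continuously differentiable DT systems and $R\preceq0$, the contributions are:
\begin{enumerate}[label=\textbf{C\arabic*:}]
\item A self-contained, elementary proof of \cite[Theorem~13]{KWT}, including
continuity of the incremental storage. The differential storage only needs uniform
quadratic upper and lower bounds. (Theorem~\ref{thm:main})
\item A variation of the proof that needs no uniform bounds, for quadratic
differential storage with a continuous, positive definite matrix.
(Theorem~\ref{thm:local})
\end{enumerate}

Section~\ref{sec:incr} fixes the system class and the incremental notion.
Section~\ref{sec:diff} introduces the differential notion and states the results.
Section~\ref{sec:rel} compares the construction with the geodesic one.
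Section~\ref{sec:ex} computes it for an example, and Section~\ref{sec:concl}
concludes. The proofs are in Appendix~\ref{app}.

\medskip\noindent\textbf{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and
$\mathcal{C}_1$ for the continuously differentiable functions. The symbols
$\succ$, $\succeq$ and $\preceq$ refer to the usual order on symmetric matrices.
Empty sums are zero. A function $V:\Rx\to[0,\infty)$ is positive definite and
decrescent w.r.t.\ $b$ if
$\beta_1(\norm{a-b})\le V(a)\le\beta_2(\norm{a-b})$ for all $a$, where
$\beta_1,\beta_2$ are continuous, strictly increasing and zero at zero. As in
\cite{KWT}, $\mathcal{Q}_\mathrm{i}$ is the class of functions
$V:\Rx\times\Rx\to[0,\infty)$ for which $V(\cdot,b)$ and $V(b,\cdot)$ have this
property w.r.t.\ $b$, for every $b$.

\section{Equilibrium-Free Performance}\label{sec:incr}

\subsection{Nonlinear system}

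Throughout, the system is
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),w(t)),\qquad z(t)=h(x(t),w(t)),\qquad t=0,1,2,\dots,
\end{equation}
with state $x(t)\in\Rx$, input $w(t)\in\R^{n_\mathrm{w}}$, output
$z(t)\in\R^{n_\mathrm{z}}$, and $f,h\in\mathcal{C}_1$. Its trajectories
$\xi=(x,w,z)$ form the behavior $\B$. Each initial state and input sequence
determine exactly one trajectory.

\subsection{Incremental dissipativity}

Given symmetric matrices $Q,R$ and a matrix $S$, the supply function is
\begin{equation}\label{eq:supply}
s(w,z)=w^\top Qw+2w^\top Sz+z^\top Rz .
\end{equation}
The tuple $(\gamma^2I,0,-I)$ describes an $\ell_2$-gain bound, and $(0,I,0)$
describes passivity. Both have $R\preceq0$.

\begin{definition}[Incremental dissipativity \cite{KWT}]
The system \eqref{eq:sys} is $(Q,S,R)$-\emph{Incrementally Dissipative} (ID) if
some continuous $\Vi\in\mathcal{Q}_\mathrm{i}$ satisfies
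\begin{equation}\label{eq:ID}
\Vi\big(x(t_1+1),\tilde x(t_1+1)\big)-\Vi\big(x(t_0),\tilde x(t_0)\big)
\le\sum_{t=t_0}^{t_1}s\big(w(t)-\tilde w(t),z(t)-\tilde z(t)\big)
\end{equation}
for all $(x,w,z),(\tilde x,\tilde w,\tilde z)\in\B$ and $0\le t_0\le t_1$.
\end{definition}

\section{Differential Analysis}\label{sec:diff}

\subsection{The differential form}

The differential form of \eqref{eq:sys} along $(x,w,z)\in\B$ is
\begin{equation}\label{eq:diff}
x_\delta(t+1)=\frac{\partial f}{\partial x}x_\delta(t)
+\frac{\partial f}{\partial w}w_\delta(t),\qquad
z_\delta(t)=\frac{\partial h}{\partial x}x_\delta(t)
+\frac{\partial h}{\partial w}w_\delta(t),
\end{equation}
with the Jacobians evaluated at $(x(t),w(t))$.

\begin{definition}[Differential dissipativity]
The system \eqref{eq:sys} is $(Q,S,R)$-\emph{Differentially Dissipative} (DD)
under the storage function $\Vd:\Rx\times\Rx\to[0,\infty)$ if
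\begin{equation}\label{eq:DD}
\Vd\big(x(t_1+1),x_\delta(t_1+1)\big)-\Vd\big(x(t_0),x_\delta(t_0)\big)
\le\sum_{t=t_0}^{t_1}s\big(w_\delta(t),z_\delta(t)\big)
\end{equation}
for all $(x,w,z)\in\B$, all solutions of \eqref{eq:diff} along it, and
$0\le t_0\le t_1$.
\end{definition}

The definition in \cite{KWT} also requires $\Vd$ to be continuous, and positive
definite and decrescent in its second argument. We state the assumptions on $\Vd$
separately.

\begin{condition}\label{cond}
There are $\alpha_1,\alpha_2>0$ such that
$\alpha_1\norm{v}^2\le\Vd(x,v)\le\alpha_2\norm{v}^2$ for all $x,v\in\Rx$.
\end{condition}

The storage functions of \cite{KWT} are $\Vd(x,v)=v^\top M(x)v$ with
$M\in\mathcal{C}_1$ and $\alpha_1I\preceq M(x)\preceq\alpha_2I$. They all satisfy
Condition~\ref{cond}.

\subsection{Induced incremental dissipativity}

For an integer $T\ge0$ and any triple of signals $e=(x,w,z)$, not necessarily a
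trajectory, put
\begin{equation}\label{eq:J}
J_T(e)=\alpha_1\norm{x(T)}^2-\sum_{t=0}^{T-1}s\big(w(t),z(t)\big).
\end{equation}
Our candidate is the available storage
\begin{equation}\label{eq:V}
\Vi(a,b)=\sup\big\{J_T(\xi-\tilde\xi)\;\big|\;T\ge0,\ \ \xi,\tilde\xi\in\B,\ \
x(0)=a,\ \ \tilde x(0)=b\big\}.
\end{equation}
It is the most supply that can be extracted from two copies of the system started
at $a$ and $b$, with a reward for the distance that remains between them. The
differential storage enters this formula only through the number $\alpha_1$.

\begin{theorem}[Induced incremental dissipativity]\label{thm:main}
Let the system \eqref{eq:sys} be $(Q,S,R)$-DD with $R\preceq0$, under a storage
function that satisfies Condition~\ref{cond}. Then it is $(Q,S,R)$-ID for the same
tuple, with storage function \eqref{eq:V}. Moreover, $\sqrt{\Vi}$ is a metric on
$\Rx$, and
\begin{equation}\label{eq:bounds}
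\alpha_1\norm{a-b}^2\le\Vi(a,b)\le\alpha_2\norm{a-b}^2
\qquad\text{for all }a,b\in\Rx .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{remark}[Invariant regions]
Let $\mathcal{X}$ and $\mathcal{W}$ be nonempty convex sets with
$f(\mathcal{X}\times\mathcal{W})\subseteq\mathcal{X}$. The proof only forms convex
combinations of initial states and of inputs, and concatenates trajectories.
Theorem~\ref{thm:main} therefore remains true when its hypotheses, its conclusions
and the supremum \eqref{eq:V} are all restricted to trajectories in
$\mathcal{X}\times\mathcal{W}$.
\end{remark}

\subsection{Storage without uniform bounds}

In \cite{KWT}, the uniform bounds on $M$ are imposed where the quadratic storage
is introduced, but they are not repeated in the statement of Theorem~13. Without
them, the definition of DD in \cite{KWT} still makes $M$ continuous and positive
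definite. The next result covers this wider reading as well.

\begin{theorem}[ID without uniform bounds]\label{thm:local}
Let the system \eqref{eq:sys} be $(Q,S,R)$-DD with $R\preceq0$, under
$\Vd(x,v)=v^\top M(x)v$, where $M$ is continuous and $M(x)\succ0$ for every $x$.
Then it is $(Q,S,R)$-ID for the same tuple.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:local}.
\end{proof}

\section{The relation between available and geodesic storage}\label{sec:rel}

The storage function in \cite{KWT} is the least value of the energy
$\int_0^1\Vd(\chi(\lambda),\chi'(\lambda))\,d\lambda$ over paths $\chi$ from $b$
to $a$. The proof there obtains a minimizer from the Hopf--Rinow theorem, checks
positive definiteness, transports the minimizer by the dynamics, and compares
energies at both ends. It then estimates the three terms of the supply separately.
Continuity is not discussed, although it follows from standard properties of the
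Riemannian distance.

One can avoid the minimizer by working with an infimum over paths, as is customary
in contraction analysis \cite{FS14,Pham}. That variant still needs a space of
admissible paths and an energy integral on it, and the usual continuity argument
splices and reparameterizes paths. None of these appears in
Appendix~\ref{pf:main}. There the only interpolation is linear, $\Vd$ is evaluated
at just two instants and is never integrated, and the terminal term and the whole
supply are handled by one inequality. This is why $\Vd$ need not be quadratic or
even measurable.

The construction gives up nothing in the size of the storage. If $W$ satisfies
\eqref{eq:ID} and $W(a,b)\ge\alpha_1\norm{a-b}^2$ for all $a,b$, then
$J_T(\xi-\tilde\xi)\le W(x(0),\tilde x(0))$, and so $\Vi\le W$. In particular,
\eqref{eq:V} never exceeds the geodesic storage. On the other hand, \eqref{eq:V}
is the value of an optimal control problem over unbounded horizons, and we make no
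claim that it is easier to evaluate numerically.

\section{Example}\label{sec:ex}

Let $g(x)=(x_1,\;x_2+\sin x_1)$, which is a diffeomorphism of $\R^2$. Consider
\[
x(t+1)=g^{-1}\big(g(x(t))+w(t)\big),\qquad z(t)=g(x(t))+\tfrac12w(t),
\]
with the passivity supply $s(w,z)=2w^\top z$. Put
\[
G(x)=\frac{\partial g}{\partial x}(x)=\begin{bmatrix}1&0\\ \cos x_1&1\end{bmatrix},
\qquad M(x)=G(x)^\top G(x).
\]
As $M(x)$ has determinant $1$ and trace at most $3$, we have
$\frac13I\preceq M(x)\preceq3I$. The variable $y=G(x)x_\delta$ satisfies
$y(t+1)=y(t)+w_\delta(t)$ and $z_\delta=y+\frac12w_\delta$. Hence \eqref{eq:DD}
holds with equality for $\Vd(x,v)=v^\top M(x)v$.

No constant matrix $N$ can replace $M$. Indeed, the choice $w_\delta(0)=-y(0)$
would force $N\succeq M(x(0))$, and the choice $x_\delta(0)=0$ would force
$N\preceq M(x(1))$. Both $x(0)$ and $x(1)$ are arbitrary, and $M$ is not constant.

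We now evaluate \eqref{eq:V} with $\alpha_1=\frac13$. The supply telescopes, so
\[
J_T(\xi-\tilde\xi)=\norm{g(a)-g(b)}^2-\Big(\norm{g(x(T))-g(\tilde x(T))}^2
-\tfrac13\norm{x(T)-\tilde x(T)}^2\Big).
\]
The mean value theorem for the sine gives $g(x)-g(\tilde x)=G(p)(x-\tilde x)$ for
some $p$, so the bracket is nonnegative. It vanishes for $T=1$, $w(0)=-g(a)$ and
$\tilde w(0)=-g(b)$. Therefore $\Vi(a,b)=\norm{g(a)-g(b)}^2$. The geodesics of $M$
are the preimages of straight lines under $g$, and \eqref{eq:V} has recovered
their energy without using them.

\section{Conclusions}\label{sec:concl}

For continuously differentiable DT systems and $R\preceq0$, we have derived
incremental from differential $(Q,S,R)$-dissipativity using the chain rule and the
convexity of a quadratic function. The differential storage may be any function
with uniform quadratic bounds, or any quadratic form with a continuous, positive
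definite matrix. It serves only to show that the available storage is finite and
has the right bounds. The dissipation inequality and the triangle inequality then
hold by construction and by convexity.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The quadratic form $J_T$ is nonnegative on triples whose input component is zero,
because $R\preceq0$. Let $\bar e=\operatorname{avg}e$ be a weighted or integral
average of triples $e$ that all have the same input. Then $e-\bar e$ has zero
input, and expanding the square gives Jensen's inequality
\begin{equation}\label{eq:jensen}
J_T(\bar e)=\operatorname{avg}J_T(e)-\operatorname{avg}J_T(e-\bar e)
\le\operatorname{avg}J_T(e).
\end{equation}
In Steps 1 and 3, $T$, $\xi$ and $\tilde\xi$ are arbitrary as in \eqref{eq:V}.

\medskip\noindent\emph{Step 1: bounds.}
The choice $T=0$ gives the lower bound in \eqref{eq:bounds}. For
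$\lambda\in[0,1]$, let $\xi_\lambda=(x_\lambda,w_\lambda,z_\lambda)$ be the
trajectory with initial state $b+\lambda(a-b)$ and input
$\tilde w+\lambda(w-\tilde w)$. By the chain rule, each of its samples is
$\mathcal{C}_1$ in $\lambda$, and
$\xi'_\lambda=\partial\xi_\lambda/\partial\lambda$ solves \eqref{eq:diff} along
$\xi_\lambda$, with initial state $a-b$ and input $w-\tilde w$.
Condition~\ref{cond} and \eqref{eq:DD} give
\begin{equation}\label{eq:var}
J_T(\xi'_\lambda)
\le\Vd\big(x_\lambda(T),x'_\lambda(T)\big)
-\sum_{t=0}^{T-1}s\big(w'_\lambda(t),z'_\lambda(t)\big)
\le\Vd\big(x_\lambda(0),a-b\big)\le\alpha_2\norm{a-b}^2 .
\end{equation}
Since $\xi-\tilde\xi=\int_0^1\xi'_\lambda\,d\lambda$, \eqref{eq:jensen} yields
$J_T(\xi-\tilde\xi)\le\alpha_2\norm{a-b}^2$. This proves \eqref{eq:bounds}. In
particular, $\Vi$ is finite and belongs to $\mathcal{Q}_\mathrm{i}$.

\medskip\noindent\emph{Step 2: dissipation.}
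Follow two trajectories from time $t_0$ to time $t_1+1$, and continue them by any
two trajectories $\zeta,\tilde\zeta$ for $T$ further steps. By time invariance,
the resulting pair competes in the supremum that defines
$\Vi(x(t_0),\tilde x(t_0))$. Thus
\[
\Vi\big(x(t_0),\tilde x(t_0)\big)\ge J_T(\zeta-\tilde\zeta)
-\sum_{t=t_0}^{t_1}s\big(w(t)-\tilde w(t),z(t)-\tilde z(t)\big).
\]
The supremum over $T$, $\zeta$ and $\tilde\zeta$ gives \eqref{eq:ID}.

\medskip\noindent\emph{Step 3: continuity.}
For $c\in\Rx$ and $\theta\in(0,1)$, let $\eta$ be the trajectory with initial
state $c$ and input $(1-\theta)w+\theta\tilde w$. The triples $(\xi-\eta)/\theta$
and $(\eta-\tilde\xi)/(1-\theta)$ both have input $w-\tilde w$. Their average with
weights $\theta$ and $1-\theta$ is $\xi-\tilde\xi$. By \eqref{eq:jensen},
\[
J_T(\xi-\tilde\xi)\le\frac{J_T(\xi-\eta)}{\theta}
+\frac{J_T(\eta-\tilde\xi)}{1-\theta}
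\le\frac{\Vi(a,c)}{\theta}+\frac{\Vi(c,b)}{1-\theta}.
\]
Put $d=\sqrt{\Vi}$. The infimum of the right-hand side over $\theta$ is
$(d(a,c)+d(c,b))^2$, so $d(a,b)\le d(a,c)+d(c,b)$. Also, $d$ is symmetric because
$J_T$ is even. By \eqref{eq:bounds}, $d$ is therefore a metric, and
\begin{equation}\label{eq:cont}
|d(a,b)-d(a',b')|\le d(a,a')+d(b,b')\to0\qquad\text{as }(a',b')\to(a,b).
\end{equation}
Hence $\Vi$ is continuous. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{pf:local}

Only the terminal term has to change. We measure it with test functions, as in the
classical dual description of a Riemannian distance. Let $\Phi$ be the set of
$\mathcal{C}_1$ functions $\varphi:\Rx\to\R$ with
$(\nabla\varphi(x)^\top v)^2\le v^\top M(x)v$ for all $x,v$. For $\xi=(x,w,z)$,
write $\xi^\varphi=(\varphi\circ x,w,z)$. Define $J_T$ on such triples by
\eqref{eq:J} with $\alpha_1=1$, and set
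\[
\Vi(a,b)=\sup J_T(\xi^\varphi-\tilde\xi^\varphi),
\]
where $\varphi$ ranges over $\Phi$, and $T,\xi,\tilde\xi$ are as in \eqref{eq:V}.
This function is symmetric. It is nonnegative, as $T=0$ and $\varphi=0$ are
allowed. Write $r=\norm{a-b}$.

The first component of $\partial\xi_\lambda^\varphi/\partial\lambda$ is
$\nabla\varphi(x_\lambda)^\top x'_\lambda$, whose square is at most
$\Vd(x_\lambda,x'_\lambda)$. So the first two inequalities in \eqref{eq:var} hold
for this derivative, and \eqref{eq:jensen} gives
\begin{equation}\label{eq:upper}
\Vi(a,b)\le r^2\max_{\norm{x-b}\le r}\norm{M(x)} .
\end{equation}
For fixed $b$, the right-hand side is continuous and strictly increasing in $r$,
and it vanishes at $r=0$. Steps 2 and 3, with the same $\varphi$ applied to every
trajectory involved, give \eqref{eq:ID} and the triangle inequality for
$\sqrt{\Vi}$. With \eqref{eq:upper}, this gives \eqref{eq:cont}, so $\Vi$ is
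continuous.

For the lower bound, fix $b$ and choose $\varepsilon>0$ such that
$M(x)\succeq16\varepsilon^2I$ for $\norm{x-b}\le1$. The function
$\varphi(x)=\varepsilon\max\{0,1-\norm{x-b}^2\}^2$ is $\mathcal{C}_1$. Its
gradient has norm at most $4\varepsilon$ and vanishes outside that ball, so
$\varphi\in\Phi$. Taking $T=0$ gives
\[
\Vi(a,b)\ge\big(\varphi(b)-\varphi(a)\big)^2\ge\varepsilon^2\min\{r,1\}^4
\ge\varepsilon^2\Big(\frac{r}{1+r}\Big)^4 .
\]
Together with \eqref{eq:upper} and symmetry, this shows that
$\Vi\in\mathcal{Q}_\mathrm{i}$. \qed

\end{document}
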